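\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\eps{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{comparison}{Comparison}

\begin{document}

\title{A Short Convergence Proof for Adaptively \\ Optimised Adaptive Importance Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the mean-squared error bound of Perello and Akyildiz for importance samplers adapted with Adam. Their argument imports its main step from the analysis of Adam by D\'efossez, Bottou, Bach and Usunier. We replace that analysis by one scalar recursion, whose errors are summed by the Cauchy--Schwarz inequality. The proof treats Adam with both bias corrections, any step-size and all $\beta_1<\beta_2$. It also covers AdaGrad, where we show that the originally stated bound needs a correction.
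\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{mportance} sampling estimates an integral under a target $\pi$ by reweighting draws from a proposal, and adaptive schemes improve the proposal as they run \cite{Bugallo}. Optimised adaptive importance samplers (OAIS) do so by minimising the second moment of the weights over a parametric family \cite{Ryu,AM}. Perello and Akyildiz \cite{PA} perform this minimisation with Adam \cite{Adam} or AdaGrad \cite{AdaGrad}, call the resulting methods AdaOAIS, and bound their mean-squared error (MSE).

The difficulty of their Adam bound is contained in \cite[Theorem~4]{DBBU}, which has the simplest earlier proof we know of for an estimate of this strength. That proof expands the momentum into all past gradients and builds a surrogate denominator for every lag. It then absorbs the errors by Young's inequality with lag-dependent weights and estimates the resulting series. It also omits one of the two bias corrections used in \cite{PA}. The proofs in \cite{Wang,HL2} allow more general noise, but need an auxiliary sequence of iterates and several error decompositions. The short analysis of \cite{Guo} has constants polynomial in $1/\eps$, where $\eps$ is the stabilising parameter, whereas a logarithm is needed here. More recent work, such as \cite{Peng,DDJ,Liu}, proves different bounds under different hypotheses.\\

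\noindent\textbf{Contribution.} We prove \cite[Theorem~1]{PA} from first principles, with half its leading constant and no lower bound on the number of iterations. Two observations shorten the argument. First, by Jensen's inequality, the error caused by the random denominator is already controlled by the usual logarithmic sum, so nothing has to be absorbed into the descent term. Second, the shortfall in descent contracts by a factor $\beta_1$ per step, up to errors of this size, even with bias correction. We therefore need no surrogates for past steps, no auxiliary iterates and no tuned weights.

The other ingredients are known. Predictable surrogate denominators go back to \cite{Ward}. Hong and Lin build one from an upper bound on the gradient \cite{HL2}, and compare a surrogate with two consecutive denominators \cite{HL1}. A one-step recursion for the inner product of gradient and update is used in \cite{Zou}. Bias correction is written as a convex combination in \cite[Proposition~C.1]{LRJ}. Lemma~\ref{snis} is from \cite{Agapiou} and Lemma~\ref{logsum} adapts estimates of \cite{DBBU}; we prove both. The passage from optimisation to MSE follows \cite{AM,PA}.\\

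\noindent\textbf{Notation.} We write $[T]=\{0,\dots,T\}$, and sums over $k$ run over $[T]$. The unnormalised target is $\Pi=Z\pi$, and $(\phi,\pi)$ is the integral of a bounded function $\phi$ under $\pi$. Products, quotients, roots, absolute values and inequalities of vectors are coordinatewise. The Euclidean norm is $\|\cdot\|$.

\section{Technical Background}
Let $(q_\theta)_{\theta\in\Theta}$, with $\Theta\subseteq\R^d$, be proposal densities such that $\pi\ll q_\theta$. Given independent draws $x^{(1)},\dots,x^{(N)}$ from $q_\theta$, the self-normalised estimator of $(\phi,\pi)$ is
\[
(\phi,\pi_\theta^N)=\frac{\sum_{i=1}^N W_\theta(x^{(i)})\phi(x^{(i)})}{\sum_{i=1}^N W_\theta(x^{(i)})},\qquad W_\theta=\frac{\Pi}{q_\theta},
\]
with $0/0=0$. Its error is governed by $R(\theta)=\E_{q_\theta}[W_\theta^2]$.

\begin{lemma}[{\cite[Theorem~2.1]{Agapiou}}]\label{snis}
If $R(\theta)<\infty$, then
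\[
\E|(\phi,\pi)-(\phi,\pi^N_\theta)|^2\le\frac{4\|\phi\|_\infty^2R(\theta)}{Z^2N}.
\]
\end{lemma}

All proofs are in the Appendix. An OAIS algorithm starts from a fixed $\theta_0$. At iteration $k$ it draws $N$ fresh samples from $q_{\theta_k}$, reports $(\phi,\pi^N_{\theta_k})$, and uses an estimate $g_k$ of $G_k=\nabla R(\theta_k)$ to move to $\theta_{k+1}$. As in \cite{PA}, the iterates are taken to remain in $\Theta$. We denote by $\F_k$ the history before iteration $k$, and we seek to bound
\[
\mathrm{MSE}_T=\min_{k\in[T]}\E|(\phi,\pi)-(\phi,\pi^N_{\theta_k})|^2 .
\]

\section{The AdaOAIS Updates}
Fix $\alpha,\eps>0$. Both optimisers take the form
\begin{gather*}
\theta_{k+1}=\theta_k-\alpha u_k,\quad u_k=\frac{M_k}{s_k},\quad s_k=\sqrt{b_kV_k}+\eps,\\
M_k=a_k\sum_{j=0}^k\beta_1^{k-j}g_j,\qquad V_k=\sum_{j=0}^k\beta_2^{k-j}g_j^2 .
\end{gather*}

\noindent\textbf{Adam OAIS.} Here $0<\beta_1<\beta_2<1$ and
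\[
a_k=\frac{1-\beta_1}{1-\beta_1^{k+1}},\qquad b_k=\frac{1-\beta_2}{1-\beta_2^{k+1}}.
\]
Thus $M_k$ and $b_kV_k$ are weighted averages of the $g_j$ and the $g_j^2$. They are the corrected moments $\hat m_{k+1}$ and $\hat v_{k+1}$ of \cite{PA}.\\

\noindent\textbf{AdaGrad OAIS.} Here $\beta_1=0$ and $\beta_2=a_k=b_k=1$, so that $M_k=g_k$. This is the usual diagonal AdaGrad, with the accumulator starting at $g_0$, which is how we read the update in \cite{PA}.\\

Set $M_{-1}=V_{-1}=u_{-1}=0$ and $s_{-1}=\eps$. In both cases $\gamma_k=1-a_k$ lies in $[0,\beta_1]$, $\gamma_0=0$, and $M_k=\gamma_kM_{k-1}+(1-\gamma_k)g_k$. Equivalently,
\begin{equation}\label{identity}
(1-\gamma_k)g_k=s_ku_k-\gamma_ks_{k-1}u_{k-1}.
\end{equation}

\section{Convergence Rates}
We work under the two hypotheses of \cite{PA}.

\begin{assumption}\label{convex}
The set $\Theta$ is convex. On it, $R$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient and is minimised at $\theta^\star$.
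\end{assumption}

\begin{assumption}\label{noise}
For some constant $K$ and all $k\in[T]$, almost surely $\E[g_k\mid\F_k]=G_k$ and $\|g_k\|_\infty\le B:=K-\sqrt\eps$.
\end{assumption}

We impose the gradient bound only along the iterates. This weakening matters, because no strongly convex function has a bounded gradient on all of $\R^d$. Write $\Delta=R(\theta_0)-R(\theta^\star)$.

\begin{theorem}[Adam OAIS]\label{adam}
Under Assumptions~\ref{convex} and~\ref{noise}, there is $E=E(K,L,d,\alpha,\beta_1,\beta_2,\mu)$ such that, for all $\eps>0$ and $T\ge0$,
\begin{multline*}
\mathrm{MSE}_T\le\frac{4\|\phi\|_\infty^2}{Z^2N}\bigg\{R(\theta^\star)+\frac{K\Delta}{2\alpha\mu(T+1)}\\
+\frac{E}{T+1}\Big[\log\Big(1+\frac{K^2}{(1-\beta_2)\eps}\Big)-(T+1)\log\beta_2\Big]\bigg\}.
\end{multline*}
For $\eps\le1$ one may take $E=\max\{K,\sqrt{1-\beta_2}\}\,D/\mu$, where
\begin{align}
D&=d\,\frac{1+\beta_1}{1-\beta_1}\Big(K\sqrt C+\frac{\alpha LC}{2}\Big),\label{defD}\\
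C&=\frac{1-\beta_1}{(1-\beta_2)(1-\beta_1/\beta_2)}.\label{defC}
\end{align}
\end{theorem}

Doubling the term in $\Delta$ and lowering the denominators $T+1$ to $T+1-\beta_1/(1-\beta_1)$, for $T\ge\beta_1/(1-\beta_1)$, gives exactly \cite[Theorem~1]{PA}.

The size of $E$ is the substance of the result. If $E$ is left unspecified, the iterate $k=0$ alone gives the inequality, as the end of the proof shows, but this says nothing about adaptation. With the explicit $E$ above, the term $E\log(1/\beta_2)$ that survives as $T\to\infty$ is $\mathcal O(\alpha+\sqrt{1-\beta_2})$ for fixed $\beta_1$ and $\beta_2\to1$. For AdaGrad no such term survives.

\begin{theorem}[AdaGrad OAIS]\label{adagrad}
Under Assumptions~\ref{convex} and~\ref{noise}, if $T+1\ge\max\{\eps,K^{-2}\}$, then
\begin{multline*}
\mathrm{MSE}_T\le\frac{4\|\phi\|_\infty^2}{Z^2N}\bigg\{R(\theta^\star)+\frac{K\Delta}{2\alpha\mu\sqrt{T+1}}\\
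+\frac{2dK^2+\alpha dKL}{2\mu\sqrt{T+1}}\log\Big(1+\frac{(T+1)K^2}{\eps}\Big)\bigg\}.
\end{multline*}
For the variant $s_k=\sqrt{V_k+\eps}$, this holds for all $T\ge0$.
\end{theorem}

The condition on $T$ is automatic when $\eps\le1\le K$. It arises because the algorithm in \cite{PA} has $\eps$ outside the root, while the result quoted there from \cite{DBBU} concerns the variant. For the remaining parameters with $\eps$ outside the root, we claim only the explicit bound \eqref{master} of the Appendix.

\section{Comparison of the Bounds}
The following comparisons are not used in the proofs.

\begin{comparison}[Adam]
Let $\sigma=\sqrt{1-\beta_2}$. The constant that \cite{PA} inherits from \cite[Theorem~4]{DBBU} is $E'/(2\mu)$, where
\[
E'=\alpha dKLC+\frac{12dK^2\sqrt C}{1-\beta_1/\beta_2}+\frac{2\beta_1\alpha^2dL^2C}{(1-\beta_1)\sigma}.
\]
For $\eps\le1$ and $K\ge\sigma$, ours satisfies
\[
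2\mu E\le\alpha dKLC+\frac{4dK^2\sqrt C}{1-\beta_1/\beta_2}+\frac{2\beta_1\alpha dKLC}{1-\beta_1}.
\]
In the last term use $2\alpha KL\le2\alpha^2L^2/\sigma+K^2\sigma/2$ and $\sigma\sqrt C\le(1-\beta_1)/(1-\beta_1/\beta_2)$. This gives $2\mu E\le E'$, even with $12$ replaced by $9/2$.
\end{comparison}

\begin{comparison}[AdaGrad]
The statement of \cite[Theorem~2]{PA} has $\Delta$ where we have $K\Delta/2$, and $4dK^2$ where we have $2dK^2$. Its proof has $K\Delta$ until the last display, where the factor $K$ is lost. Without that factor the bound can fail.

To see this, let $n=T+1$, $\Theta=[-4,4]$, $\pi=\mathcal N(0,1)$, $Z^2=n$ and $q_\theta=\mathcal N(\sqrt{\log(1+\theta^2)},1)$. Then $R(\theta)=n(1+\theta^2)$ and $\mu=L=2n$. Use exact gradients, $K=8n+1$, $\eps=10^{-8}$, $\alpha=1/n$, $\theta_0=3$ and $\phi=\operatorname{sign}$. Since $|u_k|\le1$, the deterministic iterates $\theta_0,\dots,\theta_n$ lie in $[2,4]$. By the central limit theorem and Slutsky's lemma, $\sqrt N(\phi,\pi^N_{\theta_k})$ converges in law to $\mathcal N(0,1+\theta_k^2)$. Hence $\liminf_{N}N\,\mathrm{MSE}_T\ge5$. However, $N$ times the bound stated in \cite{PA} is $4+\mathcal O(n^{-1/2}\log n)$, which is below $5$ for large $n$.
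\end{comparison}

\section{Conclusion}
The AdaOAIS bounds follow from the identity \eqref{identity}, a telescoping logarithm and one scalar recursion. Strong convexity is used only in the last step, to turn a small gradient into a small value of $R$. Lemma~\ref{descent} is therefore also a short gradient bound for bias-corrected Adam on smooth non-convex objectives that are bounded below.

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{snis}]
For bounded $f$, the average $A(f)=(ZN)^{-1}\sum_iW_\theta(x^{(i)})f(x^{(i)})$ has mean $(f,\pi)$ and variance at most $\|f\|_\infty^2R(\theta)/(Z^2N)$. Since $A(\phi)=(\phi,\pi_\theta^N)A(1)$, the error of the estimator equals
\[
\big[A(\phi)-(\phi,\pi)\big]+(\phi,\pi^N_\theta)\big[1-A(1)\big].
\]
Use $|(\phi,\pi_\theta^N)|\le\|\phi\|_\infty$ and the triangle inequality in $L_2$.
\end{proof}

We treat the two optimisers together under Assumptions~\ref{convex} and~\ref{noise}, using the following constants.
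\[
\begin{array}{l|ccc}
 & n & S & C\\ \hline
\text{Adam} & 1/(1-\beta_2) & B+\eps & \text{as in \eqref{defC}}\\
\text{AdaGrad} & T+1 & B\sqrt{T+1}+\eps & 1
\end{array}
\]
In both cases $D$ is given by \eqref{defD}, and
\[
\Lambda=\log(1+nB^2/\eps^2)-(T+1)\log\beta_2 .
\]

\begin{lemma}\label{logsum}
Almost surely, in every coordinate,
\[
\sum_k b_kg_k^2/s_k^2\le\Lambda\qquad\text{and}\qquad\sum_ku_k^2\le C\Lambda .
\]
\end{lemma}
\begin{proof}
Put $w_k=V_k+\eps^2$. Then $s_k^2\ge b_kw_k$ and $w_k\ge\beta_2w_{k-1}+g_k^2$, so
\[
\frac{g_k^2}{w_k}\le1-\frac{\beta_2w_{k-1}}{w_k}\le\log\frac{w_k}{\beta_2w_{k-1}}.
\]
As $w_{-1}=\eps^2$ and $V_T\le nB^2$, telescoping gives $\sum_kg_k^2/w_k\le\Lambda$, and the first claim follows. Jensen's inequality for the average $M_k$, with $w_k\ge\beta_2^{k-j}w_j$, gives
\[
u_k^2\le\frac{a_k}{b_kw_k}\sum_{j=0}^k\beta_1^{k-j}g_j^2\le\frac{a_k}{b_k}\sum_{j=0}^k\Big(\frac{\beta_1}{\beta_2}\Big)^{k-j}\frac{g_j^2}{w_j}.
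\]
For Adam, $a_k/b_k\le(1-\beta_1)/(1-\beta_2)$ because $\beta_1<\beta_2$. For AdaGrad, $a_k/b_k=1$. Summing over $k$ proves the second claim.
\end{proof}

\begin{lemma}\label{descent}
$\displaystyle\min_{k\in[T]}\E\|G_k\|^2\le\frac{S}{T+1}\Big(\frac\Delta\alpha+D\Lambda\Big)$.
\end{lemma}
\begin{proof}
Let $y=\min_{k\in[T]}\E\|G_k\|^2/S$ and $c_k=\E\langle G_k,u_k\rangle$, with $c_{-1}=0$. We bound the total amount by which the $c_k$ fall short of $y$. All random variables below are bounded.

\emph{The denominator.} In each coordinate, consider the increasing, $\F_k$-measurable function
\[
f_k(z)=\sqrt{b_k(\beta_2V_{k-1}+z)}+\eps,\qquad0\le z\le B^2 .
\]
Its range has length at most $B\sqrt{b_k}$ and contains $s_k=f_k(g_k^2)$. It also contains $s_{k-1}$. For AdaGrad, or for $k=0$, take $z=0$; otherwise take $z=b_{k-1}V_{k-1}$ and note that $b_k(\beta_2+b_{k-1})=b_{k-1}$. So $\bar s_k=f_k(B^2)\le S$ satisfies
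\begin{equation}\label{gap}
s_k,\ s_{k-1}\in\big[\bar s_k-B\sqrt{b_k},\ \bar s_k\big].
\end{equation}
Put $h_k=\sqrt{b_k}\,|G_k|/\bar s_k$. Since $\bar s_k$ is $\F_k$-measurable and at least $s_k$, Jensen's inequality gives $h_k^2\le\E[b_kg_k^2/s_k^2\mid\F_k]$. By Lemma~\ref{logsum},
\begin{equation}\label{energy}
\sum_k\E\|h_k\|^2\le d\Lambda,\qquad\sum_k\E\|u_k\|^2\le Cd\Lambda .
\end{equation}

\emph{The recursion.} Multiply \eqref{identity} by $G_k/\bar s_k$ and use \eqref{gap}:
\begin{multline*}
(1-\gamma_k)\frac{G_kg_k}{\bar s_k}\le G_ku_k-\gamma_kG_ku_{k-1}\\
+Bh_k\big(|u_k|+\beta_1|u_{k-1}|\big).
\end{multline*}
Sum over coordinates and take expectations. By unbiasedness and $\bar s_k\le S$, the left side is at least $(1-\gamma_k)y$. On the right, $\|G_k-G_{k-1}\|\le\alpha L\|u_{k-1}\|$ for $k\ge1$. Hence
\begin{equation}\label{recursion}
y-c_k\le\gamma_k(y-c_{k-1})+r_k,
\end{equation}
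where
\[
r_k=\beta_1\alpha L\,\E\|u_{k-1}\|^2+B\,\E\big\langle h_k,|u_k|+\beta_1|u_{k-1}|\big\rangle .
\]
Let $e_k=\max\{y-c_k,0\}$. By \eqref{recursion}, $e_0\le r_0$ and $e_k\le\beta_1e_{k-1}+r_k$ for $k\ge1$. Summing, and then applying Cauchy--Schwarz with \eqref{energy}, we obtain
\begin{align}
(1-\beta_1)\sum_ke_k&\le\sum_kr_k\nonumber\\
&\le\big(\beta_1\alpha LC+(1+\beta_1)K\sqrt C\big)d\Lambda .\label{shortfall}
\end{align}

\emph{The descent.} Smoothness gives
\[
R(\theta_{k+1})\le R(\theta_k)-\alpha\langle G_k,u_k\rangle+\tfrac12\alpha^2L\|u_k\|^2,
\]
so $\sum_kc_k\le\Delta/\alpha+\alpha LCd\Lambda/2$ by \eqref{energy}. Together with \eqref{shortfall},
\[
(T+1)y\le\sum_kc_k+\sum_ke_k\le\frac\Delta\alpha+D\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{adam} and~\ref{adagrad}]
Lemma~\ref{snis}, applied conditionally on $\F_k$, gives
\[
\mathrm{MSE}_T\le\frac{4\|\phi\|_\infty^2}{Z^2N}\big(R(\theta^\star)+\delta\big),
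\]
where $\delta=\min_{k\in[T]}\E[R(\theta_k)-R(\theta^\star)]$. With $t=\|\theta_k-\theta^\star\|$, strong convexity gives the Polyak--\L ojasiewicz inequality
\[
R(\theta_k)-R(\theta^\star)\le\|G_k\|t-\frac{\mu t^2}{2}\le\frac{\|G_k\|^2}{2\mu}.
\]
By Lemma~\ref{descent}, for both optimisers and all parameters,
\begin{equation}\label{master}
\delta\le\frac{S}{2\mu(T+1)}\Big(\frac\Delta\alpha+D\Lambda\Big).
\end{equation}

It remains to put \eqref{master} in the stated forms. Let $z=nK^2/\eps$ and $\kappa=\max\{1,1/(K\sqrt n)\}$. By Bernoulli's inequality, $1+nB^2/\eps^2\le(1+\kappa z)^2\le(1+z)^{2\kappa}$. Therefore
\[
\Lambda\le2\kappa\Lambda_0,\qquad\Lambda_0:=\log(1+z)-(T+1)\log\beta_2 .
\]

\emph{Adam.} If $\eps\le1$, then $S\le K$, and \eqref{master} gives Theorem~\ref{adam} with $E=\kappa KD/\mu$, the stated value. For $\eps>1$, and indeed for any $\eps$, the iterate $k=0$ gives
\[
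\delta\le\frac{dK^2}{2\mu}\le\frac{dK^2}{2\mu\log(1/\beta_2)}\cdot\frac{\Lambda_0}{T+1}.
\]
The larger of the two constants serves for all $\eps>0$.

\emph{AdaGrad.} If $n=T+1\ge\max\{\eps,K^{-2}\}$, then $S\le K\sqrt n$ and $\kappa=1$. As $D=d(K+\alpha L/2)$, \eqref{master} gives Theorem~\ref{adagrad}. For the variant $s_k=\sqrt{V_k+\eps}$, take $w_k=V_k+\eps$ in Lemma~\ref{logsum} and $f_k(z)=\sqrt{V_{k-1}+z+\eps}$ in Lemma~\ref{descent}. The same lines then give \eqref{master} with $S=K\sqrt n$ and $\Lambda=\Lambda_0$, for every $T\ge0$.
\end{proof}

\end{document}
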